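# Fairness-Aware Online Meta-learning with Optimal Logarithmic Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness-aware online meta-learner should, after adapting to each task, compete with the best fixed initialization and respect the task's fairness constraints. For strongly convex losses and constraints, Zhao, Chen and Thuraisingham state $O(\log T)$ regret and $O(\sqrt{T\log T})$ cumulative violation. Later methods reach logarithmic worst-case violation only with factors that grow with the dimension. We give a first-order algorithm with regret $a\log T+O(1)$ and violation $2b\log T+O(1)$, even when violations cannot cancel across tasks. Here $a=L_f^2/(2\mu)$ and $b=L_g^2/(2\nu)$ are formed from the Lipschitz and strong convexity constants of the adapted losses and constraints. The bounds do not depend on the dimension or the number of constraints, and both leading constants are optimal. We also determine the whole trade-off to first order. Under a regret budget $T^\alpha$, the minimax violation is $(2-\alpha+o(1))\,b\log T$ without cancellation and $(\max\{2-2\alpha,1\}+o(1))\,b\log T$ with cancellation.

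## 1 Introduction

A decision rule used on one population after another has to be adjusted to each of them, and the adjustment can change how protected groups are treated. Fairness must therefore be measured after adaptation, on tasks that were unknown when the initial model was chosen.

Two lines of research bear on this problem. Online meta-learning [4] learns an initialization from which a gradient step gives a good model for the next task. Online optimization with long-term constraints [8] tolerates infeasible decisions but limits their total violation. Zhao, Chen and Thuraisingham [15] combined the two in their algorithm FFML. Their main theorem assumes strongly convex losses and constraints, and states $O(\log T)$ regret with $O(\sqrt{T\log T})$ violation.

The same rates are known for constraints that are merely convex [5, 11], so that theorem gains nothing from the curvature of the constraints. We determine how much can be gained. Our algorithm, the *curvature-balanced meta-learner* (CBML), chooses its multiplier so that each violation produces a proportional relative decrease of the step size. The total violation is then governed by the logarithm of the final step size. The main contributions are as follows.

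- We reduce the violation from $O(\sqrt{T\log T})$ to $2b\log T+O(1)$, counting only positive parts. The regret keeps the optimal leading constant of the unconstrained problem. Each round takes one projected gradient step, and Slater's condition is not needed.
- We prove that the constant $2b$ is optimal, even for randomized learners with full information. A learner that ignores the losses can attain $b\log T$ and no less, to first order. Logarithmic regret thus doubles the unavoidable violation.
- We prove matching bounds, including the leading constant, for every regret budget $T^\alpha$ with $0<\alpha\le1$. This covers both the signed violation of [15] and the stricter hard violation.

## 2 Related Work

**Online meta-learning.** Finn et al. [4] showed that a small adaptation step preserves strong convexity, and deduced logarithmic regret. Zhao et al. [15] added fairness constraints. Their later work [16] treats changing environments, with violation bounds that remain polynomial in the horizon.

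**Online convex optimization with long-term constraints.** For strongly convex losses and a *fixed* constraint, logarithmic and even bounded violation are known [12, 5]. These results do not cover meta-learning, where the constraint changes with the task. Table 1 lists bounds for changing constraints.

| Work | Constraints | Regret | Violation |
|---|---|---|---|
| Zhao et al. [15] | strongly convex | $O(\log T)$ | $O(\sqrt{T\log T})$, signed |
| Guo et al. [5]; Sinha and Vaze [11] | convex | $O(\log T)$ | $O(\sqrt{T\log T})$, hard |
| Sarkar and Sinha [10] | convex | $O(\log T)$ | $O_d(\log T)$, hard |
| Sarkar and Chakrabartty [9] | convex | $O(d\log d\,\log T)$ | $O(d\log d\,\log T)$, hard |
| This paper | strongly convex | $a\log T+O(1)$ | $2b\log T+O(1)$, hard |

*Table 1: Guarantees for strongly convex losses in dimension $d$.*

Sinha and Vaze [11] also obtain logarithmic violation on runs whose regret is nonnegative. We need no such condition. Unlike [9, 10], we never optimize over the intersection of past constraints.

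**Techniques.** Taking the inverse of the accumulated curvature as the step size is due to [6, 2]. It already gives logarithmic violation for strongly convex constraints when there are no losses. Multipliers and feasibility steps computed from the current violation appear in [14, 7]. Sinha and Vaze [11] use large multipliers to absorb negative regret. Closest to our multiplier rule, Yu, Lee and Lee [13] subtract from the violation a term that offsets the multiplier's contribution to the regret.

The sharp unconstrained constant $a$ is due to Abernethy et al. [1], and our shrinking rounds are a randomized version of their orthogonal adversary. Stop-or-continue arguments, which turn a final regret bound into bounds on prefixes, appear in [3, 9]. The new part of our lower bound is a rotating phase that forces a second $b\log T$ of violation without shrinking the feasible sphere.

## 3 Preliminaries

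### 3.1 Notations

We write $[T]=\{1,\dots,T\}$ and $[x]_+=\max\{x,0\}$. Norms are Euclidean and logarithms are natural. The domain $\mathcal B\subset\mathbb R^d$ is compact and convex, and $\Pi_{\mathcal B}$ is the projection onto it. As in [15], the horizon is known, and we take $T\ge3$.

### 3.2 Fairness-Aware Constraints

Task $t$ has a loss $f_t$ and constraints $g_{t,i}\le0$ for $i\in[m]$, evaluated on its validation data. The base learner is

$$\mathcal Alg_t(\theta)=\theta-\eta\nabla\mathcal L_t(\theta),$$

where $\mathcal L_t$ is an inner objective. In [15], it is the support loss plus a nonnegative combination of the support constraints. We allow any bounded inner multipliers, possibly chosen from the history, and keep them separate from the outer multiplier of Section 4. The *adapted* functions are

$$F_t(\theta)=f_t(\mathcal Alg_t(\theta)),\qquad G_t(\theta)=\max_{i\in[m]}g_{t,i}(\mathcal Alg_t(\theta)).\tag{1}$$

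### 3.3 Settings and Problem Formulation

The learner picks $\theta_t\in\mathcal B$ before seeing task $t$. Let $\Theta=\{\theta\in\mathcal B:G_t(\theta)\le0\text{ for all }t\}$. The regret, *signed violation* and *hard violation* are

$$\mathrm{Regret}_T=\sum_{t=1}^TF_t(\theta_t)-\min_{y\in\Theta}\sum_{t=1}^TF_t(y),\qquad V_T=\sum_{t=1}^TG_t(\theta_t),\qquad V_T^+=\sum_{t=1}^T[G_t(\theta_t)]_+.$$

The quantity bounded in [15] is $\sum_tg_{t,i}(\mathcal Alg_t(\theta_t))$. It is at most $V_T\le V_T^+$ for every $i$.

**Definition 1.** Fix $L_f,L_g,\mu,\nu>0$. A sequence $(F_t,G_t)_{t\in[T]}$ is *admissible* if $\Theta\ne\emptyset$ and, for each $t$ and $\theta\in\mathcal B$, there are subgradients $p,q$ with $\|p\|\le L_f$ and $\|q\|\le L_g$ such that, for all $y\in\mathcal B$,

$$\begin{aligned}F_t(y)&\ge F_t(\theta)+\langle p,y-\theta\rangle+\tfrac\mu2\|y-\theta\|^2,\\ G_t(y)&\ge G_t(\theta)+\langle q,y-\theta\rangle+\tfrac\nu2\|y-\theta\|^2.\end{aligned}\tag{2}$$

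We put

$$a=\frac{L_f^2}{2\mu},\qquad b=\frac{L_g^2}{2\nu},\qquad\kappa=\frac{L_f\nu}{L_g\mu}.$$

Constants in $O(\cdot)$ depend only on $L_f,L_g,\mu,\nu$ and, in the lower bounds, on an accuracy parameter $\delta$.

**Remarks.** The comparator must be feasible *after* adaptation. The proof in [15, Appendix B] uses this too, and feasibility before adaptation would not suffice. For example, take $f_t=\mathcal L_t=(\theta-2)^2$, $g_{t,1}=\theta^2-1$ and $0<\eta<1/2$. The point $\theta=1$ is feasible before adaptation and has adapted loss $(1-2\eta)^2$. Since $f_t+g_{t,1}\ge1$ everywhere, the regret against this point plus $V_T$ is at least $4\eta(1-\eta)T$ for every learner.

## 4 Methodology

Each round has three steps.

- **Step 1:** The learner chooses $\theta_t$, and task $t$ arrives.
- **Step 2:** The learner adapts. It observes $v_t=G_t(\theta_t)$ and subgradients $p_t,q_t$ at $\theta_t$ as in Definition 1.
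- **Step 3:** The learner chooses a multiplier $\lambda_t$ and computes $\theta_{t+1}$.

### 4.1 The Curvature-Balanced Meta-Learner (CBML)

The function $F_t+\lambda_tG_t$ has curvature $\mu+\nu\lambda_t$, which suggests the update

$$H_t=H_{t-1}+\mu+\nu\lambda_t,\qquad\theta_{t+1}=\Pi_{\mathcal B}\Big(\theta_t-\frac{p_t+\lambda_tq_t}{H_t}\Big).\tag{3}$$

We aim to choose $\lambda_t$ so that

$$v_t=\varepsilon+b\Big(1-\frac{H_{t-1}}{H_t}\Big),\qquad\text{where }\varepsilon=\frac{L_fL_g}{\mu T}.\tag{4}$$

Under (4), the term $\lambda_tv_t$ pays for the larger gradient in the regret analysis, and the violations sum to at most $\varepsilon T+b\log(H_T/H_0)$. To keep $H_T$ polynomial in $T$, we restrict $\lambda_t$ to an interval $[\lambda_-,\lambda_+]$.

### 4.2 An Efficient Algorithm

Equation (4) can be solved in closed form.

> **Algorithm 1 (CBML).** Parameters: $K\ge1$ and $0\le\lambda_-\le\lambda_+$.
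>
> Choose any $\theta_1\in\mathcal B$ and set $H_0=\mu K$. For $t=1,\dots,T$:
>
> 1. Play $\theta_t$ and observe $v_t,p_t,q_t$.
> 2. If $v_t\ge b+\varepsilon$, set $\lambda_t=\lambda_+$. Otherwise let $\lambda_t$ be the point of $[\lambda_-,\lambda_+]$ nearest to
> $$\frac1\nu\left(\frac{H_{t-1}(v_t-\varepsilon)}{b+\varepsilon-v_t}-\mu\right).$$
> 3. Update by (3).

The algorithm stores no past tasks.

## 5 Analysis

We use the regularity and curvature conditions of [4, 15], making explicit where they must hold.

**Assumption 1 (Feasibility).** The set $\Theta$ is nonempty.

**Assumption 2 (Regularity).** On an open convex set containing $\mathcal B$ and $\mathcal Alg_t(\mathcal B)$, the functions $f_t$ and $g_{t,i}$ have gradients of norm at most $L_f$ and $L_g$, respectively. The Hessian of $\mathcal L_t$ is $\rho$-Lipschitz and satisfies $0\preceq\nabla^2\mathcal L_t\preceq\beta I$.

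**Assumption 3 (Strong convexity).** On the same set, $f_t$ is $\mu_f$-strongly convex and each $g_{t,i}$ is $\mu_g$-strongly convex.

The first theorem reduces the bi-level problem to Definition 1. It is the observation of [4], applied to the loss and to each constraint separately.

**Theorem 1.** *Under Assumptions 1–3, suppose that*
$$0\le\eta\le\min\Big\{\frac1{2\beta},\frac{\mu_f}{8\rho L_f},\frac{\mu_g}{8\rho L_g}\Big\}.$$
*Then the sequence (1) is admissible with $\mu=\mu_f/8$ and $\nu=\mu_g/8$.*

We now state the main guarantee. It is deterministic, so the tasks may depend on the learner's past decisions.

**Theorem 2.** *The following hold on every admissible sequence.*

*(a) Let $1\le K\le T$, $\lambda_-=0$ and $\lambda_+=9aT/b$. Then CBML satisfies*
$$\mathrm{Regret}_T\le a(\log T+4K+1),\qquad V_T^+\le b\log\frac{T^2}K+b\big(1+2\kappa+\log(2+9\kappa^2)\big).$$
*In particular, $K=1$ gives $\mathrm{Regret}_T\le a(\log T+5)$ and $V_T^+\le2b\log T+O(1)$.*

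*(b) Let $1\le K\le\sqrt{T/\log T}$, $\lambda_-=\mu K/\nu$ and $\lambda_+=\mu(K+T/K)/\nu$. Run CBML. After the first round $\tau$ with $\sum_{t\le\tau}v_t<-b\log T$, if there is one, restart with the parameters of (a) for $K=1$ and the same $T$. Then*
$$\mathrm{Regret}_T\le O(K\log T),\qquad V_T\le b\log\frac{T^2}{K^2}+O(1).$$

The leading terms cannot be reduced.

**Theorem 3.** *Fix $L_f,L_g,\mu,\nu>0$ and $\delta\in(0,1)$. There is $R>0$ such that the following holds for every $T$, with $\mathcal B$ the ball of radius $R$ in $\mathbb R^{T+1}$. Consider a possibly randomized learner that sees $F_t$ and $G_t$ in full after round $t$. Suppose its expected regret is at most $U\in[1,T]$ on every admissible sequence. Then $U\ge(1-\delta)a\log T-O(1)$, and each of the following holds on some admissible sequence:*
$$\mathbb EV_T^+\ge(1-\delta)\,b\log\frac{T^2}U-O(1),\qquad\mathbb EV_T\ge(1-\delta)\,b\log\max\Big\{\frac{T^2}{U^2},T\Big\}-O(1).$$
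*The bound $\mathbb EV_T\ge(1-\delta)b\log T-O(1)$ needs no hypothesis on the regret.*

For a given domain, take the infimum of the worst-case expected hard violation over learners whose worst-case expected regret is at most $U$. Let $\mathcal V^+(T,U)$ be the supremum of this value over all domains and dimensions. Define $\mathcal V(T,U)$ in the same way for signed violation.

**Corollary 1.** *For fixed $\alpha\in(0,1]$,*
$$\lim_{T\to\infty}\frac{\mathcal V^+(T,T^\alpha)}{b\log T}=2-\alpha,\qquad\lim_{T\to\infty}\frac{\mathcal V(T,T^\alpha)}{b\log T}=\max\{2-2\alpha,1\}.$$
*For budgets satisfying $a(\log T+5)\le U=T^{o(1)}$, both limits equal $2$.*

*Proof.* For the upper bounds, use Theorem 2(a) with $K=T^\alpha/\log^2T$ and Theorem 2(b) with $K=T^{\min\{\alpha,1/2\}}/\log^2T$. For the last statement, use (a) with $K=1$. For the lower bounds, let $T\to\infty$ and then $\delta\to0$ in Theorem 3. ∎

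**Regret Discussion.** Theorem 2(a) improves Theorem 2 of [15], with a different algorithm, in both the rate and the notion of violation. Three points delimit the result.

First, the sharp constants refer to the adapted functions, and we do not claim that the factor $8$ in Theorem 1 is sharp. The hard instances are quadratics with one constraint per task and the identity as base learner. Smoothness therefore does not help.

Second, the lower bounds use a dimension that grows with $T$. They establish optimality among dimension-free guarantees.

Third, curvature of the constraints is necessary. On the ball of radius $R$ in $\mathbb R^T$, take $G_t(\theta)=L_g(\sigma_t\langle e_t,\theta\rangle+R/\sqrt T)$, with the standard basis $e_t$ and independent uniform signs $\sigma_t$. The point $-R\sigma/\sqrt T$ is feasible, yet every learner has $\mathbb EV_T=L_gR\sqrt T$. A flat surrogate, such as the decision boundary covariance of a linear model, must therefore be regularized to meet Assumption 3, here as in [15].

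The proofs of Theorems 1–3 are in Appendices A–C.

## 6 Conclusion and Future Work

Under strong convexity, fairness-aware online meta-learning admits dimension-free logarithmic regret and logarithmic hard violation with one meta-gradient step per task. We have determined the optimal leading constants throughout the trade-off, for both notions of violation. The lower-order terms of the minimax values remain to be found. It would also be useful to attain the same constants without knowing the curvature in advance.

## Appendix A: Proof of Theorem 1

Write $A=\mathcal Alg_t$, fix $\theta,y\in\mathcal B$, and let $J=I-\eta\nabla^2\mathcal L_t(\theta)$. The matrix $J$ is symmetric with $\|J\|\le1$. Assumption 2 gives

$$\|A(y)-A(\theta)\|\ge\tfrac12\|y-\theta\|,\qquad\|A(y)-A(\theta)-J(y-\theta)\|\le\tfrac{\eta\rho}2\|y-\theta\|^2.$$

Put $p=J\nabla f_t(A(\theta))$, so that $\|p\|\le L_f$. Strong convexity of $f_t$ yields

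$$F_t(y)\ge F_t(\theta)+\langle p,y-\theta\rangle+\tfrac12\Big(\frac{\mu_f}4-\eta\rho L_f\Big)\|y-\theta\|^2.$$

The bracket is at least $\mu_f/8$. The same argument applies to each $g_{t,i}\circ A$. Choosing an index $i$ that attains the maximum at $\theta$ gives (2) for $G_t$. ∎

## Appendix B: Proof of Theorem 2

By Definition 1, each $F_t$ is $L_f$-Lipschitz. Adding the first inequality of (2) at two points shows that $\mathcal B$ has diameter at most $2L_f/\mu$. Hence $F_t$ varies by at most $4a$ on $\mathcal B$.

Fix $y\in\Theta$ and define

$$\Delta_t=\|\theta_t-y\|,\qquad\mathcal R_n=\sum_{t\le n}\big(F_t(\theta_t)-F_t(y)\big),\qquad h_t=1-\frac{H_{t-1}}{H_t}.$$

Let $\zeta_t=v_t-\varepsilon-bh_t$ be the error in (4), and let $E_n=\sum_{t\le n}[\zeta_t]_+$. Since $0\le h_t\le\log(H_t/H_{t-1})$ and $\varepsilon T=2b\kappa$,

$$\sum_{t\le n}[v_t]_+\le2b\kappa+b\log\frac{H_n}{H_0}+E_n.\tag{5}$$

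**Lemma 1.** *Let $W=a(\log T+4K+1)$. For any parameters of Algorithm 1 and any $0\le n\le T$,*
$$\mathcal R_n+\lambda_-\sum_{t\le n}\zeta_t+(\lambda_+-\lambda_-)E_n+\frac{H_n}2\Delta_{n+1}^2\le W.$$

*Proof.* The projection in (3) is nonexpansive, so

$$\langle p_t+\lambda_tq_t,\theta_t-y\rangle\le\frac{H_t}2(\Delta_t^2-\Delta_{t+1}^2)+\frac{(L_f+\lambda_tL_g)^2}{2H_t}.$$

Combining this with (2) and $G_t(y)\le0$ gives

$$F_t(\theta_t)-F_t(y)+\lambda_t\zeta_t\le\frac{H_{t-1}}2\Delta_t^2-\frac{H_t}2\Delta_{t+1}^2+c_t,\tag{6}$$

where

$$c_t=\frac{(L_f+\lambda_tL_g)^2}{2H_t}-\lambda_t(\varepsilon+bh_t).$$

We bound $c_t$ in two ways. By Cauchy–Schwarz, $(L_f+\lambda L_g)^2\le2(\mu+\nu\lambda)(a+b\lambda)$ for $\lambda\ge0$. Therefore $c_t\le ah_t$. The rounds with $H_t\le\mu T$ form an initial segment, and $H_0\ge\mu$. They contribute at most $a\log T$ in total.

On the other rounds, $L_fL_g/H_t\le\varepsilon$. Also $\lambda_tbh_t\ge\lambda_t^2L_g^2/(2H_t)$. Expanding the square in $c_t$ gives $c_t\le L_f^2/(2H_t)\le a/T$. Altogether, $\sum_{t\le n}c_t\le a(\log T+1)$.

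The right side of (4) increases with $\lambda_t$ and stays below $b+\varepsilon$. By the choice of $\lambda_t$, it follows that $\zeta_t>0$ implies $\lambda_t=\lambda_+$, and $\zeta_t<0$ implies $\lambda_t=\lambda_-$. Hence

$$\lambda_t\zeta_t=\lambda_-\zeta_t+(\lambda_+-\lambda_-)[\zeta_t]_+.$$

Summing (6) and using $H_0\Delta_1^2/2\le4aK$ completes the proof. ∎

**Proof of part (a).** Since $\lambda_-=0$, Lemma 1 gives $\mathcal R_n\le W$ and

$$\lambda_+E_n\le W-\mathcal R_n\le5aT+4aT.$$

Thus $E_n\le b$. Moreover $\nu\lambda_+/\mu=9\kappa^2T$, so

$$\frac{H_n}{H_0}\le1+\frac TK+\frac{9\kappa^2T^2}K\le(2+9\kappa^2)\frac{T^2}K.$$

Substituting in (5) proves (a). Both bounds hold on every prefix $n\le T$. ∎

**Proof of part (b).** Let $n=\tau-1$ if $\tau$ exists, and $n=T$ otherwise. For $0\le k\le n$, the inequality $K^2\le T$ gives

$$\frac{H_k}{H_0}\le1+\frac TK+T+\frac{T^2}{K^2}\le\frac{4T^2}{K^2}.\tag{7}$$

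We also have $\sum_{t\le k}v_t\ge-b\log T$. Hence $\sum_{t\le k}\zeta_t\ge-M$, where $M=b(2\kappa+\log(4T^3))$. Put $W'=W+\lambda_-M=O(K\log T)$. Lemma 1 gives

$$\mathcal R_k+\frac{\mu T}{\nu K}E_k+\frac{H_k}2\Delta_{k+1}^2\le W'\qquad(0\le k\le n).\tag{8}$$

*Case 1: $\tau$ exists.* The regret is at most $W'$ before round $\tau$, at most $4a$ in that round, and at most $a(\log T+5)$ afterwards. By the prefix form of (a),

$$V_T\le-b\log T+2b\log T+O(1)\le b\log(T^2/K^2)+O(1).$$

*Case 2: $\tau$ does not exist.* The regret is at most $W'$ by (8). By (5) and (7), it remains to show $E_T=O(1)$.

Let $Y_k=W'+L_f\sum_{t\le k}\Delta_t$, so that $Y_k\ge W'-\mathcal R_k$. By (8), $\Delta_{k+1}\le\sqrt{2Y_k/H_k}$, and hence $Y_{k+1}\le Y_k+L_f\sqrt{2Y_k/H_k}$. Since $H_k\ge\mu K(k+1)$,

$$\sqrt{Y_{k+1}}\le\sqrt{Y_k}+\frac{L_f}{\sqrt{2H_k}}\le\sqrt{Y_k}+\sqrt{\frac a{K(k+1)}}.$$

Summing gives $\sqrt{Y_T}\le\sqrt{W'}+2\sqrt{aT/K}$. Because $K\log T\le T/K$, we get $Y_T=O(T/K)$. A last use of (8) gives $E_T\le\nu KY_T/(\mu T)=O(1)$. ∎

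## Appendix C: Proof of Theorem 3

Center $\mathcal B$ at the origin and set

$$L=L_f-2\mu R,\quad\Gamma=L_g-2\nu R,\quad\ell=\frac\Gamma\nu,\quad b'=\frac{\Gamma^2}{2\nu},\quad\chi=\frac L{L-\mu R}.$$

Choose $R$ so small that

$$\Gamma>0,\qquad L>2\mu R,\qquad(2-\chi)b'\ge(1-\delta)b,\qquad\frac{L^2}{2\mu}\ge(1-\delta)a.$$

Then $1<\chi<2$ and $\Gamma\ell=\nu\ell^2=2b'$. Let $k_0=\lceil\ell^2/R^2\rceil$.

We construct a finitely supported random admissible sequence, independent of the learner. A lower bound in expectation over this sequence then holds for one of its realizations.

### C.1 Nested feasible spheres

Let $e_0,\dots,e_T$ be an orthonormal basis, and let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. The state before round $t$ consists of a center $z_t$, a radius $r_t$ and a unit vector $u_t\in\operatorname{span}(e_0,\dots,e_{t-1})$. Initially $z_1=0$, $r_1=\ell/\sqrt{k_0}\le R$ and $u_1=e_0$. Define

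$$X_t=\operatorname{span}(u_t,e_t,\dots,e_T),\qquad S_t=\{z_t+x:x\in X_t,\ \|x\|=r_t\},$$

$$Q_t(\theta)=\tfrac12\big(\|\theta-z_t\|^2-r_t^2\big).$$

There are three kinds of rounds. In an *idle* round, $G_t=\nu Q_t$ and the state does not change. In the other two kinds,

$$G_t(\theta)=\nu Q_t(\theta)+\Gamma\big(\langle w_t,\theta-z_t\rangle+s_t\big),\qquad z_{t+1}=z_t-s_tw_t,\qquad r_{t+1}^2=r_t^2-s_t^2,$$

with the following choices.

- A *shrink* at radius $r_t=\ell/\sqrt k$ has $w_t=\sigma_te_t$, $s_t=\ell/\sqrt{k(k+1)}$ and $u_{t+1}=u_t$. The new radius is $\ell/\sqrt{k+1}$.
- A *turn* by $\phi\in[0,\pi/2]$ has $s_t=0$ and
$$w_t=\sin\phi\,u_t+\cos\phi\,\sigma_te_t,\qquad u_{t+1}=\cos\phi\,u_t-\sin\phi\,\sigma_te_t.$$

In both cases $w_t$ is a unit vector of $X_t$, and $X_{t+1}\subset X_t\cap w_t^\perp$. If $y=z_{t+1}+x\in S_{t+1}$, then $y-z_t=x-s_tw_t$ lies in $X_t$, has norm $r_t$, and has inner product $-s_t$ with $w_t$. Thus, in every kind of round,

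$$\emptyset\ne S_{t+1}\subset S_t\subset\mathcal B,\qquad Q_t=G_t=0\ \text{ on }S_{t+1}.\tag{9}$$

Let $N=\lfloor T/2\rfloor$. Take integers $P\ge1$ and $k_1$ with $0\le k_1-k_0\le T-N$, to be chosen later. Put $r=\ell/\sqrt{k_1}$ and $j_0=k_1P$. The sequence has three phases.

1. The first $k_1-k_0$ rounds are shrinks, with $F_t=\mu Q_t$. They end at radius $r$ and some center $z$.
2. The next $N$ rounds carry the labels $j=j_0+1,\dots,j_0+N$. Their losses are
$$F_t(\theta)=\mu Q_t(\theta)+L\big(r-\langle u_t,\theta-z\rangle\big).$$
Independently, the round labelled $j$ is a turn by $\phi_j$ with probability $1/P$, and is idle otherwise. The angle is given by
$$\sin\phi_j=\frac{\ell P}{rj}=\frac{j_0}{j\sqrt{k_1}}\le1.$$
3. The remaining rounds are shrinks, with $F_t=\mu Q_t$.

Each $z_t$ is the midpoint of two points of $S_t$, so it lies in $\mathcal B$ and $\|\nabla Q_t\|\le2R$ on $\mathcal B$. Hence $\|\nabla F_t\|\le L_f$ and $\|\nabla G_t\|\le L_g$. The Hessians are $\mu I$ and $\nu I$, and $S_{T+1}\subset\Theta$ by (9). Every realization is therefore admissible.

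### C.2 Violation from shrinks

The sign $\sigma_t$ is independent of $\theta_t$ and of the current state. A shrink at radius $\ell/\sqrt k$ therefore has

$$\mathbb EG_t(\theta_t)\ge\Gamma s_t-\frac{\nu r_t^2}2\ge b'\Big(\frac2{k+1}-\frac1k\Big)\ge b'\Big(\frac1k-\frac2{k^2}\Big).$$

There are $T-N\ge T/2$ shrinks, with consecutive values of $k$ starting at $k_0$. Hence

$$\sum_{\text{shrinks}}\mathbb EG_t(\theta_t)\ge b'\log T-O(1).\tag{10}$$

The same calculation for a sequence of $T$ shrinks proves the last sentence of the theorem. In particular, it proves the signed bound when $U^2>T$.

It also proves the bound on $U$. Build $T$ shrinks with $(\mu,L)$ in place of $(\nu,\Gamma)$, redefining $\ell$ and $k_0$ accordingly. Present the resulting functions as losses, with constraints $\nu Q_t$. Any point of $S_{T+1}$ is feasible and has zero loss, while the learner's expected loss is at least $\frac{L^2}{2\mu}\log T-O(1)$.

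### C.3 Violation from turns

Within Phase 2, we index rounds by their labels, and all sums over $j$ start at $j_0+1$. The vector $u_{j+1}$ is the direction after round $j$. Let

$$\xi_j=\mathbb E\big[r-\langle u_j,\theta_j-z\rangle\big].$$

This measures how far the learner retreats from the point $z+ru_j$, and it may have either sign. Retreating reduces the violation but costs regret.

Expanding $\|\theta-z-ru_j\|^2\ge0$ gives $Q_j(\theta)\ge-r(r-\langle u_j,\theta-z\rangle)$. Therefore

$$\mathbb EF_j(\theta_j)\ge(L-\mu r)\xi_j.\tag{11}$$

The sign and the decision to turn are independent of each other and of the past, including $\theta_j$. So

$$\mathbb E\big[G_j(\theta_j)\mathbf 1\{j\text{ is a turn}\}\big]\ge\frac{\Gamma\sin\phi_j\,(r-\xi_j)-\nu r\xi_j}P=\frac{2b'}j-\omega_j\xi_j,\tag{12}$$

where $\omega_j=\frac{\nu r}P\big(1+\frac{j_0}j\big)$.

**Lemma 2.** *Define*
$$\xi_j^*=\chi\frac{\ell^2P}{2rj}\Big(1+\frac{j_0}j\Big),\qquad Z=\frac{U+\frac12\mu\ell^2(1+\log k_1)}{L-\mu R}.$$
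*Then $\sum_{j\le n}(\xi_j-\xi_j^*)\le Z$ for every label $n$.*

*Proof.* Stop the construction after the round labelled $n$, and put $y=z+ru_{n+1}$. In all remaining rounds, use the loss $\frac\mu2\|\theta-y\|^2$ and the constraint $\frac\nu2\|\theta-y\|^2$. By (9), the new sequence is admissible and $y$ is feasible. The joint law of the rounds up to the stopping point is unchanged, and the added rounds contribute nonnegative regret against $y$. Hence the expected regret against $y$ up to the stopping point is at most $U$.

In Phase 1, $F_t(y)=0$ by (9), while $F_t(\theta_t)\ge-\mu r_t^2/2$. This phase contributes at least $-\frac12\mu\ell^2(1+\log k_1)$.

In Phase 2, $F_i(y)=Lr(1-\langle u_i,u_{n+1}\rangle)$ for $i\le n$. Each turn uses a new basis vector, so $\langle u_i,u_{n+1}\rangle$ is the product of $\cos\phi_j$ over the turns with $i\le j\le n$. For $x_j\in[0,1]$ we have $1-\prod x_j\le\sum(1-x_j)$. Each $j$ occurs for at most $j$ values of $i$, so

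$$\mathbb E\sum_{j_0<i\le n}F_i(y)\le\frac{Lr}P\sum_{j\le n}j(1-\cos\phi_j)\le L\sum_{j\le n}\frac{\ell^2P}{2rj}\Big(1+\frac{j_0}j\Big).$$

The last step uses $1-\cos\phi\le\frac12\sin^2\phi\,(1+\sin^2\phi)$ on $[0,\pi/2]$ and $\sin^2\phi_j\le j_0/j$. Together with (11), this gives

$$(L-\mu r)\sum_{j\le n}\xi_j\le U+\tfrac12\mu\ell^2(1+\log k_1)+\frac L\chi\sum_{j\le n}\xi_j^*.$$

The right side is positive and $L-\mu r\ge L-\mu R=L/\chi$. Dividing proves the lemma. ∎

The weights $\omega_j$ are positive, decreasing and at most $2\nu r/P$. Summation by parts and Lemma 2 give

$$\sum_j\omega_j\xi_j\le\sum_j\omega_j\xi_j^*+\frac{2\nu rZ}P.$$

Moreover,

$$\omega_j\xi_j^*=\frac{\chi b'}j\Big(1+\frac{j_0}j\Big)^2\le\chi b'\Big(\frac1j+\frac{3j_0}{j^2}\Big).$$

We also have $\sum_jj_0/j^2\le1$ and

$$\sum_j\frac1j\ge\log\frac{j_0+N+1}{j_0+1}\ge\log\frac T{4j_0}.$$

Summing (12) and adding (10) now yields

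$$\mathbb E\sum_{t\text{ not idle}}G_t(\theta_t)\ge b'\log T+(2-\chi)b'\log\frac T{k_1P}-\frac{2\nu rZ}P-O(1).\tag{13}$$

The $O(1)$ term does not depend on $k_1$, $P$ or $U$.

### C.4 Choice of parameters

*Hard violation.* Take $k_1=k_0$ and $P=\lceil U\rceil$. Then $rZ/P=O(1)$ and $k_1P=O(U)$. The hard violation is at least the sum of $G_t(\theta_t)$ over any set of rounds. Since $b'\ge(2-\chi)b'\ge(1-\delta)b$ and $U\le T$, inequality (13) gives

$$\mathbb EV_T^+\ge(1-\delta)b\log(T^2/U)-O(1).$$

*Signed violation.* The case $U^2>T$ was settled in C.2. If $U^2\le T$, take $P=1$ and $k_1=k_0+\lfloor U^2/2\rfloor$. Then $k_1-k_0\le T-N$, and no round is idle. We have $U^2/2\le k_1=O(U^2)$, so

$$rZ=O\Big(\frac{U+1+\log k_1}{\sqrt{k_1}}\Big)=O(1).$$

Inequality (13) gives $\mathbb EV_T\ge(1-\delta)b\log(T^2/U^2)-O(1)$. ∎
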